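# Active Learning for Multi-Output Gaussian Processes with Unknown Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-output Gaussian processes are used in active learning because correlated outputs can stand in for one another. The standard convergence guarantees assume that the correlations are known. We determine what it costs to learn them.

Consider a linear model of coregionalization $\sum_{q\le Q}B_q\otimes k_q$ with $P$ outputs on a finite pool. The prior variance is bounded, and the Gaussian noise has variance bounded above and below. Each query measures one output and may be repeated. For arbitrary known kernels $k_q$ and arbitrary unknown matrices $B_q$, we give a polynomial-time algorithm whose squared uniform error after $n$ queries is, with high probability, at most

$$V_n^*+\min_{m\ge1}\Big\{\frac{Pm}{n}+\max_q\rho_{B_q}(m)\,\rho_{k_q}(m)\Big\},$$

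up to logarithms and a factor that is $P^{o(1)}$ for fixed $Q$. Here $V_n^*$ is the smallest maximal posterior variance achievable with a known model, and $\rho$ denotes squared Kolmogorov width. Both terms are necessary in the minimax sense. For one kernel, the bounds match up to logarithms. The guarantee extends to unknown isotropic Matérn or squared exponential kernels. It also yields a variance bound for fully Bayesian safe active learning.

## 1 Introduction

Active learning (AL) spends a measurement budget on the experiments from which a model gains most. In safe AL, the experiments are also confined to inputs that a safety model has cleared (Schreiter et al., 2015). Many systems have several outputs that are measured separately, such as the emission channels of an engine. A multi-output Gaussian process (MOGP) lets one measurement inform the predictions of all of them.

Li et al. (2022) combined these ingredients. Their algorithm selects an input and one output in every iteration, and it infers the output correlations along the way. In their experiments it needs fewer measurements than independent GPs or random selection.

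Their theory does not explain this saving. It fixes the hyperparameters and bounds the average predictive variance by a sum of single-output information gains divided by $n$. That bound is the same for identical outputs as for independent ones. The underlying question is therefore open: how much of the benefit of correlation remains when the correlation must be learned from the same budget?

We answer this for the linear model of coregionalization (LMC; Journel and Huijbregts, 1978). We work on a finite pool with repeatable queries, bounded prior variance, and noise variances bounded above and below. Our contributions are as follows:

- We give an algorithm that competes with the optimal design for the true model, up to an explicit additive price and a factor that is $P^{o(1)}$ times logarithms when the number of kernels is fixed. It needs no assumption on ranks, eigenvalue gaps or coherence, and it returns a valid error certificate.
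- We prove that the price is necessary. We also show that a policy whose allocation among outputs ignores the data can be forced to the rate of separate learning, even by correlations of rank two.
- We extend the guarantee to unknown latent kernels that are scale mixtures of isotropic squared exponential kernels.
- We bound the expected average predictive variance of the fully Bayesian rule of Li et al. (2022), assuming exact inference and a hyperprior supported on these models.

Section 2 reviews related work. Section 3 introduces the model and the algorithm. Section 4 states the guarantees, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Related Work

Guarantees for sequential learning with MOGPs mostly take the covariance as given. Zhang et al. (2016) analyze a greedy entropy criterion. Chowdhury and Gopalan (2021) obtain regret bounds in terms of a known task matrix. The variance bounds of Hübotter et al. (2024) apply to any known kernel on input–output pairs. Ashton and Sollich (2012) approximate the learning curves of passive multi-task regression.

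Fewer works treat unknown relations between outputs. Sessa et al. (2023) adapt to a scalar task similarity. Chen et al. (2022) select source tasks for one target task in a shared linear representation. Lübsen et al. (2023) widen uniform error bounds to account for an uncertain correlation matrix. Chen et al. (2026) study how much a given design reveals about cross-output dependence. To our knowledge, none of these compares the error on all outputs with that of the optimal design, or identifies the cost of not knowing the correlations.

The closest algorithms come from adaptive matrix completion (Krishnamurthy and Singh, 2014), where selected rows and columns are measured as in cross approximation (Goreinov et al., 1997). The entrywise guarantees of Stojanovic et al. (2024) depend polynomially on rank, spikiness and condition number. Our matrices may have full rank and arbitrary spectra. The number of outputs worth measuring then changes with the spatial resolution, and one latent component can mask another.

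Several of our tools are borrowed:

- Lemma 7 is a ridge-leverage version (Alaoui and Mahoney, 2015) of volumetric spanners (Hazan and Karnin, 2016), found by local exchange (Fedorov, 1972; Bhaskara et al., 2023).
- The estimator has the telescoping form of Smolyak (1963).
- Theorem 6 uses the link between variance and information from Russo and Van Roy (2016), and a bound on information through approximation in the style of Yang and Barron (1999).

## 3 Methods

### 3.1 MOGP Regression

**Model.** The pool $\mathcal X$ has $N$ points. We collect the function values in $F\in\mathbb R^{P\times N}$, with $F_{px}=f_p(x)$, and write $\|F\|_\infty$ for the largest absolute entry. The matrix $F$ is centered Gaussian with covariance

$$\Omega=\sum_{q=1}^Q B_q\otimes k_q,\qquad k_q(x,x)\le1,\qquad \sum_q[B_q]_{pp}\le1.\tag{1}$$

All $B_q$ and $k_q$ are positive semidefinite. The $B_q$ are unknown, and the $k_q$ are known until Section 4.4. For $a,b\in\mathbb R^N$,

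$$\operatorname{cov}(Fa,Fb)=\sum_q(a^Tk_qb)\,B_q.\tag{2}$$

**Partially observed outputs.** A query $(x,p)$ returns $F_{px}$ plus independent $\mathcal N(0,\sigma_p^2)$ noise. Queries may be repeated. The variances $\sigma_p^2$ are unknown and lie in a known interval $[\psi_0,\psi]$ with $0<\psi_0\le1\le\psi$. The constants $c,C>0$ depend only on $\psi_0$ and $\psi$.

**The oracle.** Let $V_n^*$ be the minimum, over all designs of $n$ queries, of the largest posterior variance of an entry of $F$. The minimizing design may depend on $\Omega$ and on the noise variances.

**Widths.** Let $K$ be the Gram matrix of finitely many vectors $\phi_a$. Its squared Kolmogorov width is

$$\rho_K(m)=\min_{\dim Y\le m}\ \max_a\ \operatorname{dist}(\phi_a,Y)^2 .$$

This is the largest variance that remains after observing the best $m$ linear functionals without noise. We define the *price of unknown correlation* as

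$$\pi_n=\min_{m\ge1}\Big\{\frac{Pm}{n}+\max_q\rho_{B_q}(m)\,\rho_{k_q}(m)\Big\}.\tag{3}$$

### 3.2 Design of One Stage

The algorithm moves from coarse to fine spatial resolution. Each stage uses *probes* $E$, which reveal the output correlations at the current resolution, and an *interpolator* $R$.

**Lemma 1.** *Let $T\ge1$ be an integer and let $H\subseteq\mathbb R^N$ be a subspace with $\dim H\le QT$. Without data, one can compute numbers $v_q\ge0$, a matrix $E=[E^1,\dots,E^Q]$ with blocks of size $N\times T$, a matrix $R\in\mathbb R^{N\times N}$, and a set $X\subseteq\mathcal X$ with $|X|\le270Q^2T$. With $\bar v_q=v_q+1/n$ and $H^+=H+\sum_q\operatorname{range}(k_qE)$, they satisfy the following for all $q,q'$.*

*(a) $v_q\le8\rho_{k_q}(T)$ and $\rho_{k_q}(28QT)\le2\bar v_q$.*

*(b) The columns of $E$ are supported on $X$ and orthogonal to $H$. Moreover,*
$$\|E^q\|\le1,\qquad (E^q)^Tk_qE^q=\tfrac{v_q}{7}I,\qquad (E^q)^Tk_{q'}E^q\preceq28Q\,\rho_{k_{q'}}(T)\,I.$$

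*(c) The rows of $R$ are supported on $X$ and have norm at most $2$. Every row $d$ of $I-R$ is orthogonal to $H^+$ and satisfies $d^Tk_qd\le25Q\bar v_q$.*

By (2), the orthogonality in (c) makes the residual $F(I-R)^T$ independent of the probe values $FE$, whatever the $B_q$ are. Relations between outputs can therefore be learned on the probes and applied to the residual as if it were fresh data, although only one draw of $F$ exists.

### 3.3 Safe AL

**Parameters.** Fix an integer $1\le J\le P$ and $\delta\in(0,1]$. Set

$$\Lambda=\lceil\log(enNPQ/\delta)\rceil,\qquad \beta=28Q\lceil P^{1/J}\rceil,\qquad \chi=3\cdot10^6(J+1)Q^4\Lambda^4\beta .$$

The algorithm performs one *run* for each $m\in\{1,2,4,\dots\}$ with $\chi Pm\le n$. A run has stages $i=0,\dots,J$ and uses

$$\ell=\Big\lfloor\frac{n}{\chi Pm}\Big\rfloor,\qquad \eta=\frac{\psi}{\ell},\qquad \tau_i=600Q^3(240Q)^{2i}\eta,\qquad r_i=\lfloor\beta^{-i}\min(m,P)\rfloor,$$

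$$T_0=400Q\Lambda^2m,\qquad T_i=400Q\Lambda^2\beta^i\max(m,P)\quad(i\ge1).$$

Note that $r_J=0$ and $T_{i+1}\ge28QT_i$.

Starting from $H_0=\{0\}$, apply Lemma 1 to $(T_i,H_i)$ to obtain $v_{i,q}$, $E_i$, $R_i$, $X_i$ and $H_{i+1}=H_i^+$. The lemma remains applicable because $\dim H_{i+1}\le2Q^2T_i\le QT_{i+1}$. Put $R_{-1}=0$.

Each stage has two tables, $F+\Xi_i$ and $F+\Xi_i'$. An entry of a table is the average of $\ell$ fresh queries, and it is measured only when needed. Let

$$Z_i=T_i^{-1/2}(F+\Xi_i)E_i,$$

with rows $z_p$. Reading $z_p$ requires measuring output $p$ on $X_i$ only.

> **Algorithm 1.** For each $m$, set $A_0=\{1,\dots,P\}$ and $U_0=I$. For $i=0,\dots,J$:
>
> 1. Read the rows $A_i$ of $Z_i$. Let $\tilde z_p$ be row $p$ of $U_iZ_i$. Set $A=\emptyset$ and $M=\tau_iI$.
> 2. While some $p$ has $\tilde z_p^TM^{-1}\tilde z_p>4$: abort the run if $3Q\Lambda r_i$ additions have already been made in this stage. Otherwise read $z_p$, add $p$ to $A$, and add $z_pz_p^T$ to $M$.
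> 3. Set $A_{i+1}=A$. Set $[U_{i+1}]_{pa}=\tilde z_p^TM^{-1}z_a$ for $a\in A$, and $0$ for $a\notin A$.
>
> A run that is not aborted produces
> $$\hat F_m=\sum_{i=0}^JU_i(F+\Xi_i')(R_i-R_{i-1})^T,\qquad e_m=481\sqrt{20Q\Lambda}\,\sum_{i=0}^J\sqrt{\tau_i}.$$
> Among these pairs and the pair $(0,\sqrt{20\Lambda})$, return the pair $(\hat F,\hat e)$ with the smallest second component.

We call the outputs in $A_i$ *anchors*. The matrix $U_i$ predicts all outputs from them. The predictions $\tilde z_p$ nominate the next anchors, and each nominee is then measured directly.

**Safety condition.** As in Li et al. (2022), let the safety function and its noise be independent of the regression problem. Let $S\subseteq\mathcal X$ be certified by any safe exploration procedure that uses only safety data. Algorithm 1 with pool $S$ never leaves $S$. Conditionally on $S$, its guarantees hold with the error, the widths and the oracle restricted to $S$. The cost of certifying $S$ is separate.

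### 3.4 Complexity

Algorithm 1 uses a number of linear solves and eigendecompositions that is polynomial in $n,N,P,Q$ and $\log(1/\delta)$. It never computes a width or an optimal design. We have not optimized the numerical constants.

## 4 Convergence Analysis

### 4.1 Uncertainty Bound

We first express the oracle through widths. Let $\omega_n=\min_{d\ge0}\{d/n+\rho_\Omega(d)\}$.

**Lemma 2.** *(a) For any Gaussian prior with covariance $\Omega$, if a design of at most $n$ queries has largest posterior variance $V$, then $\rho_\Omega(\lfloor2nV/\psi_0\rfloor)\le2V$.*

*(b) Under (1), $c\,\omega_n\le V_n^*\le C\omega_n$.*

*(c) Under (1), if $(r+1)(T+1)>64nV_n^*/\psi_0$, then $\rho_{B_q}(r)\rho_{k_q}(T)\le64V_n^*$ for every $q$.*

Part (c) lets us trade outputs for inputs while keeping their product near $nV_n^*$.

### 4.2 Convergence Guarantee

**Theorem 3.** *For every model (1), Algorithm 1 makes at most $n$ queries, and with probability at least $1-\delta$,*

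$$\|\hat F-F\|_\infty^2\ \le\ \hat e^2\ \le\ \kappa\,(V_n^*+\pi_n),\qquad \kappa=(CQ)^{2J+9}P^{1/J}\Lambda^5 .$$

*For $Q=1$, a variant that queries in two batches achieves this with $\kappa=C\Lambda^8$.*

The probability is over $F$ and the noise, with the $B_q$ fixed. Choosing $J$ near $\sqrt{\log P/\log 2Q}$ gives

$$\kappa\le CQ^{11}\Lambda^5\exp\big(C\sqrt{\log P\,\log2Q}\big).$$

If all $B_q$ have rank at most $r\ge1$, then $\pi_n\le Pr/n$. The price is therefore absorbed by the oracle term once $nV_n^*\ge Pr$.

The proof in Supplement D has three parts. Stage $0$ reduces the outputs to about $m$ anchors, and this is where $\pi_n$ is paid. By Lemma 2(c), each later stage can divide the number of anchors by $\beta$ while refining the inputs. Finally, Lemma 1 makes each term of the error conditionally Gaussian with a controlled variance, which gives the uniform bound.

### 4.3 Lower Bounds

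**Theorem 4.** *Consider any adaptive policy with $n$ queries and any estimator $\hat F$.*

*(a) Even if the model is known, $\|\hat F-F\|_\infty^2\ge V_n^*/100$ with probability at least $0.9$.*

*(b) Let $n\ge P$ and $\max_xk_q(x,x)=1$ for all $q$. Let $\bar\rho_q$ be nonnegative nonincreasing sequences with $\bar\rho_q(0)=1$. Let $\mathcal C$ be the class of models (1) with $\rho_{B_q}\le\bar\rho_q$, and let $\bar\pi_n$ be (3) with $\bar\rho_q$ in place of $\rho_{B_q}$. For some model in $\mathcal C$, with probability at least $0.7$,*
$$\|\hat F-F\|_\infty^2\ge c\,\bar\pi_n/\log(2P).$$

*(c) Let $Q=1$, with kernel $k$. Suppose that the expected number of queries to each output does not depend on $B_1$. For some $B_1$ with unit diagonal and rank at most two, with probability at least $0.8$,*
$$\|\hat F-F\|_\infty^2\ge c\min_{m\ge0}\{Pm/n+\rho_k(m)\}.$$

Theorem 3 and parts (a) and (b) identify the minimax squared error over $\mathcal C$, at constant confidence, as

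$$\sup_{\mathcal C}V_n^*+\bar\pi_n,$$

up to the factors $\kappa$ and $\log 2P$. This holds for every choice of kernels and width profiles.

The rate in (c) is that of learning each output separately from $n/P$ queries. Part (c) covers fully observed outputs, random selection, and the entropy rule with hyperparameters fixed in advance. Exploiting unknown correlations in the worst case thus requires both partial observation and a data-dependent choice of outputs.

**Example.** Let $Q=1$ and $\rho_k(m)\asymp(1+m)^{-a}$ for $m\le n$. A Matérn-$\nu$ kernel on a sufficiently fine grid in a $D$-dimensional cube has this behavior with $a=2\nu/D$ (see Ritter, 2000). For rank at most $r$, with $2\le r\le P\le n$, the worst-case squared errors are as follows, up to logarithms.

| Learner | Squared uniform error |
|---|---|
| Knows the correlations | $(r/n)^{a/(1+a)}$ |
| Learns them actively | $(r/n)^{a/(1+a)}+\min\{Pr/n,\ (P/n)^{a/(1+a)}\}$ |
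| Fixed allocation among outputs | $(P/n)^{a/(1+a)}$ |

For the full-rank profile $\bar\rho(m)=(1+m)^{-b}$, the price is of order $(P/n)^{(a+b)/(1+a+b)}$. The decay exponents over inputs and over outputs add.

### 4.4 Extension to Unknown Kernels

Call a kernel *radial* if it equals $\int e^{-t\|x-x'\|^2}d\mu(t)$ for a probability measure $\mu$ on $[0,\infty)$. Isotropic Matérn, squared exponential and rational quadratic kernels with unit variance are radial for all parameter values (Schoenberg, 1938).

**Theorem 5.** *Let $\mathcal X\subset\mathbb R^D$ consist of $N\ge2$ distinct points, and let $\Delta$ be the ratio of their largest to their smallest distance. Suppose that (1) holds with $G$ terms whose kernels are radial. Let $r=\max(1,\operatorname{rank}\sum_gB_g)$. There is a polynomial-time algorithm that knows neither $G$, the kernels nor the matrices, makes at most $n$ queries, and with probability at least $1-3\delta$ achieves*

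$$\|\hat F-F\|_\infty^2\le\hat e^2\le C\kappa\,\big(V_n^*+\min\{Pr/n,\ G\pi_n\}\big).$$

*Here $\kappa$ is evaluated at some $Q\le C(D+\Lambda_0)(\Lambda_0+\log\Delta)$, where $\Lambda_0=\log(enNP/\delta)$.*

This covers the model $\boldsymbol f=W\boldsymbol g$ of Li et al. (2022) with any number of latent functions, each with its own unknown smoothness and scalar lengthscale. In that model, $r=\max(1,\operatorname{rank}W)$. For fixed $J$ and $D$, the factor $\kappa$ is $P^{1/J}$ times logarithms.

### 4.5 Extension to the Bayesian Treatment

With exact inference, the moment-matched entropy rule of Li et al. (2022) maximizes the posterior variance of $F_{px}$ with the hyperparameters integrated out. At iteration $t$ it searches over all outputs and over a nonempty safe set $S_t$ determined by the data $\mathcal D_{t-1}$.

**Theorem 6.** *Draw the $B_q$ and the noise variances from any hyperprior supported on the models of Section 3.1. Let the safety process be independent of the regression problem, and allow repeated queries. With $\kappa$ and $\Lambda$ evaluated at $\delta=1/n$, this rule satisfies*

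$$\frac1n\sum_{t=1}^n\mathbb E\max_{x\in S_t,\,p}\operatorname{Var}(F_{px}\mid\mathcal D_{t-1})\le C\Lambda^2\kappa\ \mathbb E[V_n^*+\pi_n].$$

*The same holds for hyperpriors on the models of Theorem 5, with the price and the value of $Q$ given there.*

Here $V_n^*$ refers to the whole pool. Unlike a sum of single-output information gains, this bound reflects the correlation between outputs.

## 5 Conclusion

For the LMC, the cost of not knowing the output correlations is an additive term governed by the product of the output and input widths. An active learner attains the oracle error plus this price, up to the factor $\kappa$, and no learner avoids the price in the worst case.

We do not know whether the factor $P^{o(1)}$ can be made logarithmic for several kernels. Convolution processes, safety functions correlated with the outputs, and the growth of the safe set lie outside our analysis. The results are theoretical, and the constants in Algorithm 1 are too large for direct practical use.

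---

# Supplementary Material

**Overview.** Section A collects auxiliary facts. Sections B and C prove the two lemmas. Sections D to G prove Theorems 3 to 6.

## A Additional Lemmas

### A.1 Widths

Write $K=\Phi\Phi^T$, where $\Phi$ has rows $\phi_a$ and full column rank. Then

$$\rho_K(m)=\min_{\operatorname{rank}R\le m}\max_a\,[(I-R)K(I-R)^T]_{aa}.$$

Indeed, the rows of $R\Phi$ span at most $m$ dimensions. Conversely, projection onto $Y$ is realized by $R=\Phi\Pi_Y\Phi^+$. It follows that $\rho_K$ is monotone in the semidefinite order.

Concatenating feature vectors gives

$$\rho_{K+K'}(m+m')\le\rho_K(m)+\rho_{K'}(m').\tag{4}$$

By the Eckart–Young theorem, the decreasing eigenvalues $\lambda_j$ of a principal submatrix $K_{XX}$ satisfy, for $v>0$,

$$\sum_{j>m}\lambda_j\le|X|\rho_K(m),\qquad\text{and hence}\qquad\sum_j\frac{\lambda_j}{\lambda_j+v}\le m+\frac{|X|\rho_K(m)}{v}.\tag{5}$$

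### A.2 Gaussian estimates

We use two standard bounds (Davidson and Szarek, 2001).

**(G1)** If $g\sim\mathcal N(0,I_T)$, then $\Pr(\|g\|>\sqrt T+t)\le e^{-t^2/2}$.

**(G2)** The smallest singular value of an $a\times b$ standard Gaussian matrix with $a\le b$ is below $\sqrt b-\sqrt a-t$ with probability at most $e^{-t^2/2}$.

### A.3 Skeletons

Let $M=vI+\sum_{a\in X}\phi_a\phi_a^T$. For a vector $z$, put $\alpha_a=z^TM^{-1}\phi_a$. Then $z-\sum_{a\in X}\alpha_a\phi_a=vM^{-1}z$, and therefore

$$\|\alpha\|^2+\frac1v\Big\|z-\sum_{a\in X}\alpha_a\phi_a\Big\|^2=z^TM^{-1}z.\tag{6}$$

**Lemma 7.** *For every positive semidefinite $K$ and every $v>0$, one can compute an index set $X$, called the $v$-skeleton, with the following properties.*

*(i) There is a matrix $R$ whose rows are supported on $X$ and have norm at most $1$, with $[(I-R)K(I-R)^T]_{aa}\le v$ for all $a$. In particular, $\rho_K(|X|)\le v$.*

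*(ii) For every $X'\subseteq X$, the eigenvalues of $K_{X'X'}$ satisfy $\sum_j\lambda_j/(\lambda_j+v)\ge|X'|/4$. At least $|X'|/7$ of them are at least $v/7$.*

*(iii) If $v\ge8\rho_K(m)$, then $|X|\le8m$. If $v\ge\max_aK_{aa}$, then $X$ is empty.*

*Proof.* Let $h_a=\phi_a^TM^{-1}\phi_a$, and note that $h_a<1$ for $a\in X$. Start from $X=\emptyset$. As long as possible, add an index with $h_a>1$ or delete an index of $X$ with $h_a<1/4$.

An addition multiplies $\det M$ by more than $2$, and a deletion by more than $3/4$. Each move therefore raises $\log\det(M/v)-|X|/2$ by more than $1/6$. This potential starts at zero and is at most $\sum_a\log(1+K_{aa}/v)$ by Hadamard's inequality. The process thus stops after at most six times that many moves.

At the end all $h_a\le1$, so (6) gives (i).

Removing indices from $X$ can only increase the $h_a$. Computed for $X'$, they sum over $X'$ to $\sum_j\lambda_j/(\lambda_j+v)$, which is therefore at least $|X'|/4$. If $j_0$ eigenvalues are at least $v/7$, then $j_0+(|X'|-j_0)/8\ge|X'|/4$. This proves (ii).

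Finally, (ii) and (5) give $|X|/4\le m+|X|/8$ when $v\ge8\rho_K(m)$. If $v\ge\max_aK_{aa}$, no move is made. ∎

## B Proof of Lemma 1

**Levels.** Put $T^+=28QT$. For each $q$, compute the skeletons of $k_q$ at all levels $2^{-j}\ge1/n$ with $j\ge0$. Let $v_q$ be the largest level whose skeleton has at least $T^+$ points, and let $v_q=0$ if there is none. Lemma 7(iii) gives $v_q\le8\rho_{k_q}(T)$.

The skeleton at level $1$ is empty. Hence some level of size at most $2\bar v_q$ has a skeleton with fewer than $T^+$ points. Lemma 7(i) gives $\rho_{k_q}(T^+)\le2\bar v_q$, which proves (a).

**Probes.** If $v_q=0$, let $E^q=0$ and $X^q=\emptyset$. Otherwise let $X^q$ consist of $T^+$ points of the $v_q$-skeleton. By Lemma 7(ii), $\mathbb R^{X^q}$ contains a subspace of dimension $4QT$ on which $k_q\succeq(v_q/7)I$.

Within this subspace, impose orthogonality to $H$ and to the leading $2T$ eigenvectors of $[k_{q'}]_{X^qX^q}$ for every $q'$. These are at most $3QT$ linear constraints. We can therefore choose $T$ orthonormal vectors satisfying them, and we collect these in a matrix $O$.

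By (5), eigenvalue number $2T+1$ of $[k_{q'}]_{X^qX^q}$ is at most $T^+\rho_{k_{q'}}(T)/T$. Hence $O^Tk_{q'}O\preceq28Q\rho_{k_{q'}}(T)I$. Set

$$E^q=O\cdot\sqrt{v_q/7}\,(O^Tk_qO)^{-1/2}.$$

The second factor is a contraction, so (b) follows.

**Interpolator.** We have $\dim H^+\le2Q^2T$. By pivoted elimination on an orthonormal basis of $H^+$, choose a set $X'$ of $\dim H^+$ points whose values determine the elements of $H^+$. Let $\Theta$ be the corresponding interpolation matrix. Its columns lie in $H^+$, its rows are supported on $X'$, and $\Theta h=h$ for $h\in H^+$. Pivoting ensures that $\log(1+\|\Theta\|)$ is polynomial in $N$.

Let $\Pi$ be the orthogonal projection onto $H^+$, and set

$$K=\sum_q\frac{k_q}{\bar v_q}+t\,\Pi,\qquad t=16QnN(1+\|\Theta\|^2).$$

By (a) and (4), $\rho_K(30Q^2T)\le2Q$. The $16Q$-skeleton $X''$ of $K$ therefore has at most $240Q^2T$ points. Let $R'$ be its matrix from Lemma 7(i). Every row $d'$ of $I-R'$ satisfies

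$$d'^Tk_qd'\le16Q\bar v_q,\qquad\|\Pi d'\|^2\le16Q/t.$$

Define $R=R'+(I-R')\Theta$. Then $I-R=(I-R')(I-\Theta)$ annihilates $H^+$.

Each row $d'^T\Theta=(\Pi d')^T\Theta$ of the correction has squared norm at most $1/(nN)$. Its squared $k_q$-norm is at most $1/n\le\bar v_q$, because $\|k_q\|\le N$. The triangle inequality gives (c). The set $X=X'\cup X''\cup\bigcup_qX^q$ has at most $270Q^2T$ points. ∎

## C Proof of Lemma 2

**(a)** Let $\phi_a$ be feature vectors of $\Omega$. For a design $a_1,a_2,\dots$ with $a_t=(x_t,p_t)$, let $M=\sum_t\phi_{a_t}\phi_{a_t}^T/\sigma_{p_t}^2$. The posterior variance at $a$ is $\phi_a^T(I+M)^{-1}\phi_a\le V$. Summing over the design gives

$$\operatorname{tr}\big(M(I+M)^{-1}\big)\le nV/\psi_0 .$$

Hence at most $2nV/\psi_0$ eigenvalues of $M$ are at least $1$. Let $Y$ be their eigenspace. On $Y^\perp$ we have $(I+M)^{-1}\succeq I/2$, so $\operatorname{dist}(\phi_a,Y)^2\le2V$.

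**(b)** The lower bound follows from (a). For the upper bound, assume $\Omega\ne0$ and let $d$ attain $\omega_n$. If $8d>n$, then $V_n^*\le1\le8\omega_n$. Otherwise, the $8\omega_n$-skeleton of $\Omega$ has at most $8d$ elements. Query them equally often and apply the matrix of Lemma 7(i) to the averages. Every entry then has mean squared error at most $8\omega_n+16\psi d/n$.

**(c)** Let $d=\lfloor2nV_n^*/\psi_0\rfloor$. By (a) and monotonicity, $\rho_{B_q\otimes k_q}(d)\le2V_n^*$.

Suppose that the claim fails. Choose positive $\tau<\rho_{B_q}(r)$ and $v<\rho_{k_q}(T)$ with $\tau v\ge64V_n^*$. Let $A$ be the $\tau$-skeleton of $B_q$ and $X$ the $v$-skeleton of $k_q$. Lemma 7(i) gives $|A|\ge r+1$ and $|X|\ge T+1$.

Let $\mu_i$ and $\lambda_j$ be the eigenvalues of the two submatrices. Lemma 7(ii), and (5) applied to $B_q\otimes k_q$ on $A\times X$, give

$$\frac{|A||X|}{16}\le\sum_{i,j}\frac{\mu_i}{\mu_i+\tau}\cdot\frac{\lambda_j}{\lambda_j+v}\le\sum_{i,j}\frac{\mu_i\lambda_j}{\mu_i\lambda_j+\tau v}\le d+\frac{|A||X|}{32}.$$

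Thus $(r+1)(T+1)\le32d$, a contradiction. ∎

## D Proof of Theorem 3

In every run,

$$Pm/n\le\eta\le2\psi\chi Pm/n.\tag{7}$$

Write $F=\sum_qW_qG_q$, where $B_q=W_qW_q^T$ and the $G_q$ are independent with independent $\mathcal N(0,k_q)$ rows.

By (2) and Lemma 1(b), the matrices $Z_0,\dots,Z_J$ of one run are independent. The matrix $U_i$ is a function of $Z_0,\dots,Z_{i-1}$. Lemma 1(a) gives, for $1\le i\le J$,

$$\rho_{k_q}(T_i)\le2\bar v_{i-1,q},\qquad\bar v_{i,q}\le17\bar v_{i-1,q}.\tag{8}$$

### D.1 Step 1: budget

Stage $0$ reads at most $2P|X_0|$ table entries. Stage $i\ge1$ reads the first table on $(A_i\cup A_{i+1})\times X_i$ and the second on $A_i\times(X_i\cup X_{i-1})$. This amounts to at most

$$4\cdot3Q\Lambda r_{i-1}\cdot270Q^2T_i\le1.3\cdot10^6\,Q^4\Lambda^3\beta Pm$$

entries, and the right side also bounds stage $0$. There are at most $2\Lambda$ runs, and each entry costs $\ell\le n/(\chi Pm)$ queries. The total is at most $n$.

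### D.2 Step 2: a good event

We require three families of inequalities in every stage that is reached.

**(E1) The probes detect sparse combinations.** Every $u\in\mathbb R^P$ with at most $3Q\Lambda r_i+1$ nonzero entries satisfies

$$\sum_qv_{i,q}\,u^TB_qu\le28\,\|u^TZ_i\|^2 .$$

This is a restricted isometry argument. Fix $q$ and a support $S$ of size $a=\min(P,3Q\Lambda r_i+1)$. Write $T=T_i$, so that $T\ge100a\Lambda$. By Lemma 1(b), the rows $S$ of block $q$ of $\sqrt T Z_i$ have the law of

$$\big(v_{i,q}[B_q]_{SS}/7\big)^{1/2}\,\Gamma+Y.$$

Here $\Gamma$ is an $a\times T$ standard Gaussian matrix. The matrix $Y$ contains the other components and the noise, and it is independent of $\Gamma$.

Condition on $Y$ and project onto $T-a$ dimensions orthogonal to its rows. By (G2) with $t=\sqrt T/3$, the projected $\Gamma$ has smallest singular value at least $\sqrt T/2$, except with probability $e^{-T/18}$. Block $q$ of $u^TZ_i$ then has squared norm at least $v_{i,q}u^TB_qu/28$ for all $u$ supported on $S$.

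A union bound over supports gives failure probability at most $P^ae^{-T/18}\le e^{-10\Lambda}$ for each $q$. Summing over the blocks gives (E1).

**(E2) Row norms.** Let $u$ be a row of $I-U_i$. Given the earlier stages, each of the $Q$ blocks of $u^TZ_i$ is centered Gaussian. By Lemma 1(b), its covariance is at most

$$T_i^{-1}\Big(28Q\sum_q\rho_{k_q}(T_i)\,u^TB_qu+\eta\|u\|^2\Big)I .$$

Applying (G1) with $t=\sqrt{T_i}$ to each block gives

$$\|u^TZ_i\|^2\le4Q\Big(28Q\sum_q\rho_{k_q}(T_i)\,u^TB_qu+\eta\|u\|^2\Big).\tag{9}$$

The same argument with $u$ a coordinate vector gives

$$\|z_p\|^2\le4Q(28Q+\eta)\le n\tau_i.\tag{10}$$

Next, split $W_q=W_q'+W_q''$, where $W_q'$ has rank at most $r_i$ and the rows of $W_q''$ have squared norm at most $\rho_{B_q}(r_i)$. The contribution of the $W_q'$ to $Z_i$ has a row space $Y_i$ of dimension at most $Qr_i$. The same Gaussian bound for the remaining part gives

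$$\operatorname{dist}(z_p,Y_i)^2\le4Q\Big(28Q\sum_q\rho_{B_q}(r_i)\rho_{k_q}(T_i)+\eta\Big).\tag{11}$$

**(E3) The error terms.** Put $R_{J+1}=I$. In a completed run, $U_0=I$ and $U_{J+1}=0$, the latter because $r_J=0$. Hence

$$F-\hat F_m=\sum_{i=1}^{J+1}(I-U_i)F(R_i-R_{i-1})^T-\sum_{i=0}^JU_i\Xi_i'(R_i-R_{i-1})^T.\tag{12}$$

An entry of term $i$ in the first sum is $u^TFd$, where $u$ is a row of $I-U_i$ and $d$ is a row of $R_i-R_{i-1}$. By Lemma 1(c), $d$ is orthogonal to $H_i$. So $Fd$ is independent of $Z_0,\dots,Z_{i-1}$ by (2). Given these matrices, the entry is centered Gaussian with variance

$$\sum_q(u^TB_qu)(d^Tk_qd).$$

The entries of the terms in the second sum are also conditionally centered Gaussian. We require each of these entries to be at most $\sqrt{20\Lambda}$ conditional standard deviations in absolute value. We also require $\|F\|_\infty\le\sqrt{20\Lambda}$.

Altogether there are at most $25\Lambda NP^2Q\le e^{4\Lambda}$ events, and each fails with probability at most $2e^{-10\Lambda}$. They all hold with probability at least $1-\delta$. We assume this from now on.

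### D.3 Step 3: every certificate is valid

We prove two statements by induction. In every stage $i$ that is reached,

$$\|z_p-\tilde z_p\|^2\le\tau_i\quad\text{for all }p.\tag{13}$$

If stage $i$ is completed, then the rows of $U_{i+1}$ have norm at most $2$, and every row $u$ of $I-U_{i+1}$ satisfies

$$\sum_q\bar v_{i,q}\,u^TB_qu\le253\,\tau_i.\tag{14}$$

Statement (13) is trivial for $i=0$. Assume it for stage $i$. Since $M\succeq\tau_iI$, every nominated output satisfies

$$\big(z_p^TM^{-1}z_p\big)^{1/2}>2-1=1.\tag{15}$$

In particular, no output is added twice.

When the loop ends, (6) shows that row $p$ of $U_{i+1}$ has norm at most $2$ and reproduces $\tilde z_p$ within $2\sqrt{\tau_i}$. The corresponding row $u$ of $I-U_{i+1}$ therefore satisfies $\|u\|\le3$ and $\|u^TZ_i\|\le3\sqrt{\tau_i}$. It is sparse enough for (E1). Using $\|\sum_qB_q\|\le P$ and (7),

$$\sum_q\bar v_{i,q}\,u^TB_qu\le252\tau_i+9P/n\le253\tau_i .$$

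This proves (14). For $i<J$, (8) and (9) then give

$$\|u^TZ_{i+1}\|^2\le4Q\,(28Q\cdot506\tau_i+9\eta)\le(240Q)^2\tau_i=\tau_{i+1},$$

which is (13) for the next stage.

Now consider a completed run. By Lemma 1(c) and (8), a row $d$ of $R_i-R_{i-1}$ with $1\le i\le J+1$ satisfies $d^Tk_qd\le900Q\bar v_{i-1,q}$. By (14), the entries of term $i$ in the first sum of (12) have conditional variance at most $480^2Q\tau_{i-1}$.

The entries of term $i$ in the second sum have conditional variance at most $2^2\cdot4^2\eta\le\tau_i$. Thus (E3) yields $\|F-\hat F_m\|_\infty\le e_m$.

### D.4 Step 4: a suitable run is completed

Let $m$ be the smallest power of two with

$$Pm/n\ge\pi_n+64V_n^*/\psi_0 .$$

Since $\pi_n\ge P/n$, we have $Pm/n\le C(V_n^*+\pi_n)$. If this run is not performed, then $\chi Pm>n$. In that case $\hat e^2\le20\Lambda\le20\Lambda\chi Pm/n$, which proves the theorem. Suppose now that it is performed.

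We claim that for all $i$ and $q$,

$$\rho_{B_q}(r_i)\,\rho_{k_q}(T_i)\le Pm/n\le\eta.\tag{16}$$

For $i=0$, our $m$ is at least the minimizer in (3). Moreover $T_0\ge m$ and $\rho_{B_q}(r_0)=\rho_{B_q}(m)$, so the product is at most $\pi_n$. For $i\ge1$, we have $(r_i+1)T_i\ge Pm>64nV_n^*/\psi_0$, and Lemma 2(c) applies.

By (11) and (16), $\operatorname{dist}(z_p,Y_i)^2\le116Q^3\eta\le\tau_i/5$.

Suppose that the loop of stage $i$, run without its cap, makes $t$ additions. By (15), $t\le P$ and each addition at least doubles $\det M$. Apply Fischer's inequality to the splitting $Y_i\oplus Y_i^\perp$. With (10), this gives

$$t\log2\le\log\det(M/\tau_i)\le Qr_i\log(1+Pn)+t/5 .$$

Hence $t\le3Q\Lambda r_i$, and the run is not aborted. Finally, by (7),

$$\hat e^2\le e_m^2\le CQ\Lambda\tau_J\le CQ^4\Lambda(240Q)^{2J}\chi\,\frac{Pm}{n}\le(CQ)^{2J+9}P^{1/J}\Lambda^5(V_n^*+\pi_n).$$

### D.5 Step 5: one kernel

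Let $Q=1$ and $J=\lceil\log_2 2P\rceil$, so that $\beta\le56$. We drop the index $q$. The construction in Section B gives $v_i\le v_0$.

Modify the algorithm by setting

$$Z_i=\sqrt{v_i/v_0}\;Z_0,\qquad\tilde z_p=z_p,\qquad\tau_i=\tau_0,$$

with all $Z_i=0$ if $v_0=0$. The first batch reads $Z_0$ for all runs. The second batch reads the required entries of the tables $F+\Xi_i'$.

Statement (13) is now trivial, and (E1) for stage $i$ follows from stage $0$ by scaling. Every $U_i$ is a function of $Z_0$, so (E3) is unchanged.

Because $E_0^TkE_0=(v_0/7)I$, the argument for (E2) gives (10), and it replaces the right side of (11) by $4(v_i\rho_B(r_i)/7+\eta)$. For the run of Step 4, this is at most $\tau_0/5$ by Lemma 1(a) and (16). Steps 3 and 4 therefore apply, and

$$e_m^2\le C\Lambda J^2\chi\,Pm/n\le C\Lambda^8(V_n^*+\pi_n).\qquad∎$$

## E Proof of Theorem 4

**(a)** Given the data of an adaptive policy, $F$ is Gaussian with the posterior covariance of the realized design. Some entry therefore has conditional variance at least $V_n^*$. A Gaussian variable lies within one tenth of its standard deviation of a given number with probability less than $0.1$.

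**(b)** Let $m\ge1$ be the largest integer such that, for some $q$,

$$Pm/n\le\bar\rho_q(m-1)\,\rho_{k_q}(m-1).$$

It exists because $m=1$ qualifies and the right side is at most $1$. By maximality, $\bar\pi_n\le Pm/n+P(m+1)/n\le3Pm/n$. Fix such a $q$, and put $b=\bar\rho_q(m-1)$ and $v=\rho_{k_q}(m-1)/2$.

Let $t=(1+\sqrt{2\log10P})^2$. Draw $W\in\mathbb R^{P\times m}$ with independent $\mathcal N(0,b/(mt))$ entries. Set $B_q=WW^T$ and let the other matrices be zero. By (G1), all rows of $W$ have squared norm at most $b$ with probability at least $0.9$. On that event the model lies in $\mathcal C$, since $\rho_{B_q}(j)\le b$ for $j<m$ and $\rho_{B_q}(j)=0$ for $j\ge m$.

Write $F=WG$, where $G$ has $m$ independent $\mathcal N(0,k_q)$ rows. Given $G$, the matrix $F$ is Gaussian with covariance

$$\Omega_G=I_P\otimes\frac{b}{mt}\,G^TG .$$

By Lemma 7(i), the $v$-skeleton of $k_q$ has at least $m$ points. Take $m$ of them. By Lemma 7(ii), the corresponding submatrix of $k_q$ has $j=\lceil m/7\rceil$ eigenvalues of size at least $v/7$. On their eigenvectors, $G$ acts as an $m\times j$ standard Gaussian matrix with columns scaled by at least $\sqrt{v/7}$.

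With probability at least $0.9$, the squared smallest singular value of this standard matrix is at least $cm$. This follows from (G2) for large $m$, and from almost sure full rank for the finitely many other $m$.

On that event, a principal submatrix of $\Omega_G$ of size $Pm$ has $Pj$ eigenvalues of size at least $\lambda=cbv/(7t)$. By (5), $\rho_{\Omega_G}(d)\ge\lambda/14$ for all $d\le Pj/2$. By Lemma 2(a), every design leaves a posterior variance of at least

$$\min\Big\{\frac{\psi_0Pj}{4n},\ \frac{\lambda}{28}\Big\}\ge\frac{c\,Pm}{nt},$$

where we used $2bv\ge Pm/n$.

Apply the argument of (a) conditionally on $G$. With probability at least $0.7$, the model lies in $\mathcal C$ and the claimed error bound holds. By averaging over $W$, some fixed model in $\mathcal C$ has this error with probability at least $0.7$.

**(c)** Choose an output $p$ whose number of queries $n_p$ has mean at most $n/P$. Let $f_p=g_1$ and let all other outputs equal $g_2$, where $g_1$ and $g_2$ are independent with kernel $k$. With probability at least $0.9$, we have $n_p\le10n/P$.

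Only these queries affect the posterior of $g_1$. By Lemma 2(a), its largest variance $V$ then satisfies $\min_d\{Pd/n+\rho_k(d)\}\le CV$. We conclude as in (a). ∎

## F Proof of Theorem 5

### F.1 Step 1: a dictionary for all radial kernels

Let $\varepsilon=\psi_0\delta^2/(nN^2P^2)$. Let $d_{\min}$ and $d_{\max}$ be the extreme distances in the pool.

For $t\le\varepsilon/d_{\max}^2$, the kernel $e^{-t\|x-x'\|^2}$ is entrywise within $\varepsilon$ of the constant kernel. For $t\ge\log(1/\varepsilon)/d_{\min}^2$, it is within $\varepsilon$ of the identity matrix. Cover the remaining range by $O(\log(\Delta/\varepsilon))$ intervals $[t_0,2t_0]$.

For one such interval, let $k_{t_0,j}$ be the stationary kernel whose spectral probability density is proportional to $\|w\|^{2j}e^{-\|w\|^2/(4t_0)}$. It is an explicit polynomial times a Gaussian.

For $t\in[t_0,2t_0]$, put $\theta=1-t_0/t\le1/2$. The spectral density of $e^{-t\|x-x'\|^2}$ is proportional to

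$$e^{-\|w\|^2/(4t_0)}\,e^{\theta\|w\|^2/(4t_0)} .$$

Expanding the second factor gives

$$e^{-t\|x-x'\|^2}=\sum_{j\ge0}c_j\,k_{t_0,j}(x,x'),\qquad c_j=\binom{j+D/2-1}{j}\theta^j(1-\theta)^{D/2}.$$

The weights are nonnegative and sum to one. They also satisfy $\sum_jc_j(3/2)^j\le2^{D/2}$. The terms beyond $j=C(D+\log(1/\varepsilon))$ thus have total weight at most $\varepsilon$.

Collect the retained kernels, the constant kernel and the identity in a dictionary $k_1',\dots,k_Q'$. Its size is as stated in the theorem. Integrating over $t$, every radial kernel $k_g$ is entrywise within $\varepsilon$ of a combination $\sum_qc_{gq}k_q'$ with $c_{gq}\ge0$ and $\sum_qc_{gq}\le1$.

### F.2 Step 2: transfer of the guarantee

Put $B_q'=\sum_gc_{gq}B_g$ and $\Omega'=\sum_qB_q'\otimes k_q'$. This model satisfies (1), and its entries differ from those of $\Omega$ by at most $\varepsilon$.

Generate $F$ and $F'$ by applying $\Omega^{1/2}$ and $\Omega'^{1/2}$ to the same standard Gaussian vector. The inequality of Powers and Størmer (1970) states that $\|\Omega^{1/2}-\Omega'^{1/2}\|_{\mathrm F}^2$ is at most the trace norm of $\Omega-\Omega'$. Hence

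$$\mathbb E\|F-F'\|_\infty^2\le N^2P^2\varepsilon=\psi_0\delta^2/n .$$

Run Algorithm 1 with the dictionary. Given $(F,F')$, the laws of the data generated from $F$ and from $F'$ have Kullback–Leibler divergence at most $n\|F-F'\|_\infty^2/(2\psi_0)$. By Pinsker's inequality, the two joint laws of $(F,F',\text{data})$ differ by at most $\delta/2$ in total variation. Also, $\|F-F'\|_\infty^2\le1/n$ except with probability $\delta^2$.

Increase the certificate by $n^{-1/2}$. By Theorem 3 for $\Omega'$, with probability at least $1-3\delta$ it is valid for $F$ and its square is at most $C\kappa\,(V_n^*(\Omega')+\pi_n(\Omega'))$.

It remains to compare these terms with those of $\Omega$. Since $\Omega'\preceq\Omega+I/n$, (4) and Lemma 2(b) give $V_n^*(\Omega')\le C(V_n^*+1/n)$. Every $B_q'$ has rank at most $r$, so $\pi_n(\Omega')\le Pr/n$. Finally, $c_{gq}k_q'\preceq k_g+I/n$, and (4) gives

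$$\rho_{B_q'}(Gm)\,\rho_{k_q'}(Gm)\le\sum_g\rho_{B_g}(m)\big(\rho_{k_g}(m)+1/n\big).$$

Hence $\pi_n(\Omega')\le2G\pi_n$. ∎

## G Proof of Theorem 6

We condition on the safety process, which does not affect the posterior of $F$ given the regression data. Let $b_s=\mathbb E[\omega_s+\pi_s]$. The sequence $sb_s$ is nondecreasing and at least $P$.

Let $\zeta=\sqrt{20\Lambda}$. Given the hyperparameters, every entry of $F$ is Gaussian with variance at most one. Hence

$$\mathbb E\big[\|F\|_\infty^2\,\mathbf 1\{\|F\|_\infty>\zeta\}\big]\le C/n.\tag{17}$$

### G.1 Step 1: bound the mutual information

Let $\bar\sigma$ be obtained by rounding each noise variance up to a multiple of $1/n$. Its entropy is at most $CP\Lambda$. Let $\mathcal I(t)$ be the supremum of $I(F,\sigma;\mathcal D_t\mid\bar\sigma)$ over policies with at most $t$ queries. Then $\mathcal I(1)\le C$.

For $2\le t\le n$, run Algorithm 1 with budget $s=\lfloor t/2\rfloor$, with $\delta=1/n$, and with independent noise. Call its data $\mathcal D'$, and clip its estimate to $[-\zeta,\zeta]$. Theorem 3, Lemma 2(b) and (17) give $\mathbb E\|\hat F-F\|_\infty^2\le C\kappa b_s$.

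For any policy,

$$I(F,\sigma;\mathcal D_t\mid\bar\sigma)\le\mathcal I(s)+I(F,\sigma;\mathcal D_t\mid\mathcal D',\bar\sigma).$$

Expand the last term by the chain rule. Each summand is at most the expected divergence of $\mathcal N(F_{px},\sigma_p^2)$ from $\mathcal N(\hat F_{px},\bar\sigma_p^2)$ at the queried pair. This is at most $C\kappa b_s+C/n$.

Since $t\le3s$, we obtain $\mathcal I(t)\le\mathcal I(s)+C\kappa nb_n$. Iterating, and adding the entropy of $\bar\sigma$, gives for every policy

$$I(F,\sigma;\mathcal D_n)\le C\Lambda\kappa\,nb_n.\tag{18}$$

### G.2 Step 2: bound the predictive variance

Condition on $\mathcal D_{t-1}$. Let $\xi$ be the queried entry of $F$, let $y$ be its observation, and let $\mu$ be a median of $y$. Let $\mathrm{KL}_t$ be the divergence of the law of $y$ given $(F,\sigma)$ from its predictive law. Pinsker's inequality gives

$$\tfrac13\min\{|\xi-\mu|/\sqrt\psi,\,1\}\le\big|\Pr(y\le\mu\mid F,\sigma)-\tfrac12\big|\le\sqrt{\mathrm{KL}_t/2}.$$

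Let $\bar\mu$ be $\mu$ clipped to $[-\zeta,\zeta]$. If $\|F\|_\infty\le\zeta$, then

$$(\xi-\bar\mu)^2\le\min\{(\xi-\mu)^2,\,4\zeta^2\}\le C\Lambda\,\mathrm{KL}_t .$$

Otherwise, $(\xi-\bar\mu)^2\le4\|F\|_\infty^2$.

The conditional variance of $\xi$ is at most the conditional mean of $(\xi-\bar\mu)^2$. By the query rule, this variance is the maximum appearing in the theorem. The chain rule gives $\sum_t\mathbb E\,\mathrm{KL}_t=I(F,\sigma;\mathcal D_n)$. Summing over $t$ and using (17), (18) and Lemma 2(b) proves the claim.

For radial kernels, use Theorem 5 in Step 1. Its price multiplied by $s$ is also nondecreasing in $s$ and at least $P$, so the rest of the proof is unchanged. ∎
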